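\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Restore}{\operatorname{Restore}}

\begin{document}

\title{A Few Hard Constraints Provably Accelerate\\ Momentum-Based Training of Nonlinear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is proved that imposing a few randomly sampled residuals of a nonlinear least-squares loss as hard equality constraints accelerates training. The model is assumed to have a tangent kernel that stays equivalent, but not necessarily close, to a fixed kernel. If that kernel has effective dimension $\Oc(\lambda^{-1/\nu})$, then a projected stochastic heavy-ball SQP method with $m$ constraints and large enough mini-batches reaches a loss of $\Oc((\log m/m)^{\nu}K^{-2})$ in $K$ iterations. This holds for every $K$ once $m$ exceeds a threshold that is independent of $K$, and it requires no convexity. Three lower bounds accompany this guarantee. No penalty or augmented Lagrangian method with preset coefficients improves on $K^{-2}$. For $K\le m$ and eigenvalues of order $j^{-\nu}$, the guarantee is optimal up to logarithms among deterministic first-order methods. Finally, the entire gain can be lost if the momentum accumulates gradients in place of projected gradients. The results apply to overparameterized networks and, from any starting point, to a nonlinear partial differential equation.
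\end{abstract}

\section{Introduction}

In informed supervised learning, a model is trained by driving a family of residuals to zero, such as those of a differential equation at many collocation points \cite{RPK}. The usual approach is \emph{soft}: one minimizes the mean squared residual with a stochastic momentum method. Wang, Piermarini, Zhu, and Curtis \cite{WPZC} recommend an addition that looks redundant. They keep the same loss, select $m$ of the residuals that it already contains, and impose these as \emph{hard} constraints in a stochastic sequential quadratic programming (SQP) method. With $m$ between $3$ and $50$, they often observe faster training. They make three claims: a small fixed $m$ is enough to help; the constraints should not be handled by a penalty or augmented Lagrangian method; and the momentum should be built from projected gradients, unlike in \cite{MSF}. The existing theory of stochastic SQP \cite{BCRZ,COR,ONeill,WPZC} does not address these claims. It bounds stationarity measures for a given constrained problem, at rates that at best match the unconstrained ones.

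The main contribution of this paper is a proof of versions of all three claims for a class of nonlinear least-squares problems. The class is defined through a reference kernel, to which the tangent kernel of the model stays equivalent. For a Sobolev kernel with eigenvalues $\lambda_j\asymp j^{-\nu}$, a variant of the projected heavy-ball method of \cite{WPZC} attains, for any fixed confidence level,
\begin{equation}\label{eq.headline}
 f(x_K)\le C\Big(\frac{\log m}{m}\Big)^{\nu}\frac{R^2}{K^2}\quad\text{for all } K\in\N \text{ and } m\ge m_0 .
\end{equation}
Here $f$ is the loss, $R$ measures the distance to a solution, and $m_0$ is independent of $K$ (Theorem~\ref{thm.main} and Corollary~\ref{cor.main}). In contrast, soft-constrained methods with preset coefficients have worst-case loss of order at least $R^2/K^2$ (Theorem~\ref{thm.soft}). Hard constraints thus replace the largest eigenvalue of the kernel by roughly the $m$th. For $K\le m$, no deterministic first-order method does better, up to the logarithm (Theorem~\ref{thm.optimal}). With unprojected momentum, a single slightly curved constraint can erase the gain (Theorem~\ref{thm.raw}).

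For linear systems, the underlying mechanism is known. The closest work is that of Lok and Rebrova \cite{LR1,LR2}, who show that confining Kaczmarz or coordinate descent iterates to the solution set of a subsystem removes large spectral outliers; see also \cite{SQHX}. Related effects are exploited by deflation \cite{Nic}, spectral and Nystr\"om preconditioning \cite{MB,FTU}, and accelerated block Kaczmarz methods \cite{DNRY}. Solving a subsystem exactly in order to help a nonlinear solver is known as nonlinear elimination \cite{LRW}. Our sampling estimate is a standard Nystr\"om bound \cite{RCR,Bach}.

What is new here is that the gain survives nonlinearity and multiplies the accelerated rate. There are three obstacles. The Jacobian of $m$ random constraints can be arbitrarily ill conditioned, so the constants in existing SQP analyses deteriorate with $m$. The step size must far exceed the stability limit of the loss, while the stiff directions rotate. Finally, the loss is nonconvex. Earlier acceleration results for such losses use local convexity \cite{HR} or relaxed forms of strong convexity \cite{LK,GW}, neither of which we assume. To our knowledge, \eqref{eq.headline} is the first guarantee showing that sampled hard constraints improve the complexity of training nonlinear models.

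The scope of the results should be stated at the outset. We treat problems whose residuals can all be made zero. We analyze heavy-ball momentum and not Adam, and we make no attempt to optimize absolute constants.

\subsection{Outline}

The problem class and the effect of sampled constraints are described in \S\ref{sec.problem}. The algorithm and its analysis are in \S\ref{sec.analysis}, and the lower bounds are in \S\ref{sec.lower}. Examples and costs are discussed in \S\ref{sec.examples}, and \S\ref{sec.conclusion} concludes.

\section{Problem Formulation and Sampled Hard Constraints}\label{sec.problem}

Let $\Xc$ and $\Hc$ be real separable Hilbert spaces of finite or infinite dimension. We write $M^*$ and $M^\dagger$ for the adjoint and pseudoinverse of an operator $M$. Given a random input $a$, the training problem is
\begin{equation}\label{eq.problem}
 \min_{x\in\Xc}\ f(x):=\tfrac12\,\E_a[r(x,a)^2],\qquad\text{where}\quad r(x,a)=\ip{\psi(a)}{\Phi(x)} .
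\end{equation}
Here $\psi$ is a bounded measurable map into $\Hc$, and $\Phi:\Xc\to\Hc$ is continuously differentiable with derivative $A(x)$. One should think of $\Hc$ as a space of functions of $a$, of $\Phi(x)$ as the residual function $r(x,\cdot)$, and of $\psi(a)$ as evaluation at $a$. The algorithm only evaluates $r$ and $\nabla_x r$.

With $\Sigma:=\E[\psi(a)\otimes\psi(a)]$, one has
\[
 f(x)=\tfrac12\|\Sigma^{1/2}\Phi(x)\|^2\quad\text{and}\quad \nabla f(x)=A(x)^*\Sigma\,\Phi(x).
\]
We suppose throughout that $\Sigma$ is injective, and we scale the loss so that its eigenvalues are $1=\lambda_1\ge\lambda_2\ge\cdots$. The \emph{effective dimension} at level $\lambda\in(0,1]$ is
\[
 \Nc(\lambda):=\sup_a\ \ip{\psi(a)}{(\Sigma+\lambda I)^{-1}\psi(a)} .
\]

Given inputs $a_1,\dots,a_m$, the hard constraints are $c(x):=(r(x,a_i))_{i=1}^m=0$. With $J(x)$ denoting the derivative of $c$, the normal step and the tangential projection are
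\[
 v(x):=-J(x)^\dagger c(x)\quad\text{and}\quad P(x):=I-J(x)^\dagger J(x).
\]
Let $Q$ be the orthogonal projection onto the span of $\psi(a_1),\dots,\psi(a_m)$, and let $\Pi:=I-Q$. Since $J(x)d=0$ if and only if $QA(x)d=0$, one has
\begin{equation}\label{eq.AP}
 A(x)P(x)=\Pi A(x)P(x)\quad\text{for all } x\in\Xc .
\end{equation}
We call the sample \emph{$\lambda$-good} if $\|\Sigma^{1/2}\Pi\|^2\le\lambda$. This property does not involve $\Phi$. By \eqref{eq.AP}, it implies that the Gauss--Newton operator $A^*\Sigma A$, restricted to the null space of $J$, has norm at most $\lambda\|A\|^2$ at all points $x$ simultaneously.

The following lemma is known in essence \cite{RCR,Bach}.

\begin{lemma}\label{lem.sample}
Let $\lambda\in(0,1]$ and $\delta\in(0,1)$. If $a_1,\dots,a_m$ are independent copies of $a$ and
\begin{equation}\label{eq.m}
 m\ge 10\,\Nc(\lambda)\log(8\Nc(\lambda)/\delta),
\end{equation}
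then the sample is $\lambda$-good with probability at least $1-\delta$. Every $\lambda$-good sample satisfies
\begin{equation}\label{eq.Pi}
 \|\Pi z\|^2\le 2\lambda\ip{z}{(\Sigma+\lambda I)^{-1}z}\quad\text{for all } z\in\Hc .
\end{equation}
\end{lemma}

\begin{proof}
We use the following inequality \cite[Theorem 7.7.1]{Tropp}. Let $X_i$ be independent, centered, symmetric random matrices with $\|X_i\|\le L$ and $\sum_i\E[X_i^2]\preceq U$. Then, for $t\ge\|U\|^{1/2}+L/3$,
\[
 \mathbb{P}\Big[\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big]\le\frac{4\operatorname{tr}U}{\|U\|}\exp\Big(-\frac{t^2/2}{\|U\|+Lt/3}\Big).
\]
Write $\Nc=\Nc(\lambda)$, $\tilde\psi_i=(\Sigma+\lambda I)^{-1/2}\psi(a_i)$, and $C=\Sigma(\Sigma+\lambda I)^{-1}$. Then $\frac12\le\|C\|\le1$ and $\operatorname{tr}C\le\Nc$. Take $X_i=C-\tilde\psi_i\otimes\tilde\psi_i$, $L=\Nc$, $U=m\Nc C$, and $t=m/2$, which is admissible because $m\ge13\Nc$. It follows that $\sum_iX_i\preceq\frac m2I$, except with probability at most $8\Nc e^{-m/(10\Nc)}\le\delta$. In infinite dimension, apply this to the compressions onto the leading eigenspaces of $\Sigma$, whose failure events increase with the dimension.

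On the resulting event, let $Qh=0$ and $g=(\Sigma+\lambda I)^{1/2}h$. Then $g$ is orthogonal to every $\tilde\psi_i$, so
\[
 \ip h{\Sigma h}=\ip g{Cg}\le\tfrac12\|g\|^2=\tfrac12\ip h{\Sigma h}+\tfrac\lambda2\|h\|^2 .
\]
Hence the sample is $\lambda$-good. For any such sample, $\|\Pi(\Sigma+\lambda I)^{1/2}\|^2\le2\lambda$, which gives \eqref{eq.Pi}.
\end{proof}

\section{A Stochastic Momentum-based Algorithm with Sampled Constraints}\label{sec.analysis}

Our method is Algorithm~\ref{alg.main}. We abbreviate $A_k=A(x_k)$, $P_k=P(x_k)$, and $v_k=v(x_k)$. The procedure $\Restore(y,\varepsilon)$ repeats $y\gets y+v(y)$ while $\|v(y)\|>\varepsilon$, and then returns $y$. We write $B=\infty$ when exact gradients are used.

\begin{algorithm}[ht]
\caption{Projected Stochastic Heavy-Ball SQP with Sampled Constraints}\label{alg.main}
\begin{algorithmic}[1]
\Require $x_0\in\Xc$, inputs $a_1,\dots,a_m$, $T\in\N$, batch size $B$, $\alpha>0$, $\eta\in(0,\frac1{100}]$, and tolerances $\varepsilon_k>0$
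\State set $y_0\gets x_0$ and $y_{j+1}\gets y_j-T^{-1}J(y_j)^\dagger c(x_0)$ for $j=0,\dots,T-1$
\State set $x_1\gets\Restore(y_T,\varepsilon_1)$ and $b_0\gets0$
\For{all $k\in\N$}
 \State set $t_k\gets k-1+1/\eta$
 \State compute $g_k$, the average of $r(x_k,a)\nabla_xr(x_k,a)$ over $B$ fresh independent inputs
 \State compute $u_k\gets-P_k\big(\alpha g_k+t_k^{-2}(x_k-x_1)\big)$
 \State set $b_k\gets(1-4/t_k)\,b_{k-1}+u_k$
 \State set $x_{k+1}\gets\Restore(x_k+v_k+P_kb_k,\ \varepsilon_{k+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

As in \cite[Algorithm 2]{WPZC}, the momentum $b_k$ accumulates projected gradients and is projected again to form the step. There are three differences. The normal step is not scaled by $\alpha$, and it is repeated, both at the start and within each iteration. The momentum parameter increases to one, as in \cite{SBC}. Finally, a vanishing weight decay pulls the iterates toward $x_1$, a device borrowed from iterative regularization \cite{Sch,ACR}.

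The analysis rests on one assumption.

\begin{assumption}\label{ass.main}
There exist $\gamma\in(0,1]$, $\ell\ge0$, $\varrho\in(0,\infty]$, and a continuously differentiable curve $\bar x:[0,1]\to\Xc$ with
\[
 \bar x(0)=x_0\quad\text{and}\quad \bar x'(\tau)=-A(\bar x(\tau))^\dagger\Phi(x_0),
\]
such that for every $\tau\in[0,1]$ and all $x,y$ in the ball $\Bc_\tau:=\{x:\|x-\bar x(\tau)\|\le\varrho\}$ one has
\[
 \gamma^2I\preceq A(x)A(x)^*\preceq I\quad\text{and}\quad\|A(x)-A(y)\|\le\ell\|x-y\| .
\]
\end{assumption}

The curve $\bar x$ is the Newton path of the full system $\Phi(x)=0$, which the algorithm never computes. Since $\Phi(\bar x(\tau))=(1-\tau)\Phi(x_0)$, its endpoint is a solution. We define
\[
 x_*:=\bar x(1),\qquad R:=\max_{\tau\in[0,1]}\|\bar x'(\tau)\|,\qquad\kappa:=\ell/\gamma,
\]
and we suppose that $R>0$. If $\Phi$ is affine, then one can take $\kappa=0$ and $\varrho=\infty$, and $R$ is the distance from $x_0$ to the solution set.

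The assumption says that, near the path, the tangent kernel $\ip{\psi(a)}{AA^*\psi(a')}$ is within a factor $\gamma^{-2}$ of the kernel $\ip{\psi(a)}{\psi(a')}$. It resembles the affine-invariant conditions used for ill-posed problems \cite{DES}. The nonlinearity $\kappa R$ may be large, and nothing is assumed about the iterates or about the singular values of $J$.

\subsection{Geometry of the Constraints}

We first show that the constraint set has curvature of order $\kappa$, whatever the sample.

\begin{lemma}\label{lem.geometry}
Let $x,y\in\Bc_\tau$ for some $\tau\in[0,1]$.
\begin{enumerate}
\item[(a)] One has $(QA(x))^\dagger=(I-P(x))A(x)^\dagger$, and $J(x)^\dagger c(z)=(QA(x))^\dagger\Phi(z)$ for all $z\in\Xc$. Moreover, $\|Q\Phi(x)\|\le\|v(x)\|\le\|Q\Phi(x)\|/\gamma$.
\item[(b)] For $M\in\{A,QA\}$ and $h\in\Hc$, one has $\|M(y)^\dagger h-M(x)^\dagger h\|\le2\kappa\|y-x\|\,\|M(x)^\dagger h\|$. Moreover, $\|P(y)-P(x)\|\le3\kappa\|y-x\|$.
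\item[(c)] If $c(x)+J(x)(y-x)=0$, then $\|v(y)\|\le\frac\kappa2\|y-x\|^2$.
\item[(d)] Suppose that $\kappa\|v(y)\|\le1$ and that $\Bc_\tau$ contains the ball of radius $2\|v(y)\|$ about $y$. Then $\Restore(y,\varepsilon)$ stays in that ball, and after $j$ steps the normal step has norm at most $2^{1-2^j}\|v(y)\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vector $(QA(x))^\dagger h$ is the least-norm solution of $QA(x)d=Qh$. One solution is $A(x)^\dagger h$, and $P(x)$ projects onto the null space, which gives the first identity. For $h=\Phi(z)$ the equation is equivalent to $J(x)d=c(z)$, which gives the second. The bounds follow from $QA(x)v(x)=-Q\Phi(x)$, $v(x)=-(QA(x))^\dagger Q\Phi(x)$, and $\|A(x)^\dagger\|\le1/\gamma$.

(b) The operators $M_1=M(x)$ and $M_2=M(y)$ have the same range, and $\|M_i^\dagger\|\le1/\gamma$. Let $z_i=M_i^\dagger h$. Then $z_2=M_2^\dagger M_1z_1$ and $z_1=M_1^*(M_1^\dagger)^*z_1$. Since $(I-M_2^\dagger M_2)M_2^*=0$,
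\[
 z_2-z_1=M_2^\dagger(M_1-M_2)z_1-(I-M_2^\dagger M_2)(M_1-M_2)^*(M_1^\dagger)^*z_1 .
\]
Each term has norm at most $\kappa\|y-x\|\|z_1\|$. For $M=QA$, the last claim follows from
\[
 P(x)-P(y)=M_2^\dagger(M_2-M_1)+(M_2^\dagger-M_1^\dagger)M_1 .
\]

(c) Since $Q\Phi(x)+QA(x)(y-x)=0$, Taylor's theorem gives $\|Q\Phi(y)\|\le\frac\ell2\|y-x\|^2$. Now apply (a).

(d) By (c), each step replaces $\frac\kappa2\|v\|$ by at most its square. Both claims follow by induction.
\end{proof}

Next we construct a substitute for convexity. It is a vector field that behaves like $x-x_*$ and along which the residual scales exactly. For $x\in\Bc_1$, let
\[
 V(x):=x-x_*-A(x)^\dagger\big(A(x)(x-x_*)-\Phi(x)\big).
\]

\begin{lemma}\label{lem.V}
Let $x$ and $y$ be within distance $\rho\le\min\{\varrho,1/\kappa\}$ of $x_*$. Then $A(x)V(x)=\Phi(x)$, $(I-P(x))V(x)=-v(x)$,
\[
 \|V(x)-(x-x_*)\|\le\tfrac\kappa2\|x-x_*\|^2,\quad\text{and}\quad\|V(y)-V(x)-(y-x)\|\le3\kappa\rho\|y-x\| .
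\]
\end{lemma}

\begin{proof}
The first identity holds because $AA^\dagger=I$. It gives $JV=c$, and hence the second. Let $\Delta(x):=A(x)(x-x_*)-\Phi(x)$. Since $\Phi(x_*)=0$, one has $\|\Delta(x)\|\le\frac\ell2\|x-x_*\|^2$, which gives the first bound. Moreover,
\[
 \Delta(y)-\Delta(x)=(A(y)-A(x))(y-x_*)+\big(A(x)(y-x)-\Phi(y)+\Phi(x)\big)
\]
has norm at most $2\ell\rho\|y-x\|$. By Lemma~\ref{lem.geometry}(b),
\[
 \|A(y)^\dagger\Delta(y)-A(x)^\dagger\Delta(x)\|\le(2\kappa\rho+\kappa^2\rho^2)\|y-x\|\le3\kappa\rho\|y-x\| .\qedhere
\]
\end{proof}

We now show that the initial steps, which see only $m$ residuals, follow the Newton path of the full system. This is in the spirit of mesh independence for Newton's method \cite{ABPR}. With $z(\tau):=(A(\bar x(\tau))A(\bar x(\tau))^*)^{-1}\Phi(x_0)$, define
\[
 \omega(\lambda):=\min\Big\{R,\ \max_{\tau\in[0,1]}\sqrt{2\lambda\ip{z(\tau)}{(\Sigma+\lambda I)^{-1}z(\tau)}}\Big\}.
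\]
The expression under the root is continuous in $\tau$. Because $\Sigma$ is injective, it decreases to zero as $\lambda\downarrow0$. Hence $\omega(\lambda)\to0$ by Dini's theorem. We will require a finite number $D>0$ with
\begin{equation}\label{eq.D}
 4e^{2\kappa R}\Big(\omega(\lambda)+\frac{\kappa R^2}{T}\Big)\le D\le\eta\min\Big\{\varrho,\frac1\kappa\Big\}.
\end{equation}

\begin{lemma}\label{lem.start}
If the sample is $\lambda$-good and \eqref{eq.D} holds, then $x_1$ is well defined and $\|x_1-x_*\|\le D$.
\end{lemma}

\begin{proof}
Let $F(x)=A(x)^\dagger\Phi(x_0)$ and $\hat F(x)=J(x)^\dagger c(x_0)$. At $\bar x(\tau)$, Lemma~\ref{lem.geometry}(a) and \eqref{eq.AP} give
\[
 F-\hat F=PF=PA^*\Pi z(\tau).
\]
Thus $\|\hat F\|\le R$ there, and $\|F-\hat F\|\le\omega(\lambda)$ by \eqref{eq.Pi}. By Lemma~\ref{lem.geometry}(b), the map $\tau\mapsto F(\bar x(\tau))$ is $2\kappa R^2$-Lipschitz, and $\|\hat F(y)-\hat F(\bar x(\tau))\|\le2\kappa R\|y-\bar x(\tau)\|$ for $y\in\Bc_\tau$. Therefore, as long as $e_j:=\|y_j-\bar x(j/T)\|\le\varrho$,
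\[
 e_{j+1}\le\Big(1+\frac{2\kappa R}T\Big)e_j+\frac{\omega(\lambda)}T+\frac{\kappa R^2}{T^2}.
\]
By induction, $e_j\le D/4$ for all $j\le T$. Lemma~\ref{lem.V} then gives $\|v(y_T)\|\le\|V(y_T)\|\le3D/8$, and Lemma~\ref{lem.geometry}(d) gives $\|x_1-y_T\|\le3D/4$.
\end{proof}

\subsection{Convergence Guarantee}

For the next lemma, suppose that the sample is $\lambda$-good, that \eqref{eq.D} holds, and that
\begin{equation}\label{eq.params}
 \alpha\lambda\le\eta^2\quad\text{and}\quad\varepsilon_k=\sqrt\lambda\,D/t_k^2\ \text{ for all } k\in\N .
\end{equation}
Define
\[
 S:=\sqrt\alpha\,\Sigma^{1/2}\Pi,\qquad\phi_k:=S\Phi(x_k),\qquad L_k:=SA_kP_k,\qquad V_k:=V(x_k).
\]
Each of $\|S\|$, $\|L_k\|$, $1/t_k$, $\kappa D$, and $\ell D$ is then at most $\eta$. The scaled momentum, residual, and noise are
\[
 p_k:=t_kb_{k-1},\qquad q_k:=t_k\phi_k,\qquad\zeta_k:=-t_k\alpha P_k(g_k-\nabla f(x_k)).
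\]
Let $Z_k^2:=\|p_k\|^2+\|q_k\|^2+\|V_k\|^2$. Our Lyapunov function is
\[
 W_k:=\|p_k\|^2+\|q_k\|^2-\ip{q_k}{L_kp_k}+4\ip{p_k}{V_k}+7\|V_k\|^2 .
\]
The matrix $\left(\begin{smallmatrix}1&2\\2&7\end{smallmatrix}\right)$ has eigenvalues $4\pm\sqrt{13}$, so
\begin{equation}\label{eq.WZ}
 \tfrac13Z_k^2\le W_k\le8Z_k^2 .
\end{equation}

We call iteration $k$ \emph{regular} if $x_k$ is well defined, $\|x_k-x_*\|\le13D$, and $Z_k\le12D$. In that case $\|Q\Phi(x_k)\|\le\|v_k\|\le\varepsilon_k$, and so
\begin{equation}\label{eq.loss}
 \|\sqrt\alpha\,\Sigma^{1/2}\Phi(x_k)-\phi_k\|\le\frac{\eta D}{t_k^2}\quad\text{and}\quad\sqrt{2\alpha f(x_k)}\le\frac{13D}{t_k}.
\end{equation}

\begin{lemma}\label{lem.step}
There is an absolute constant $C_0\ge1$ such that the following holds for all $\eta$ below an absolute threshold. If iteration $k$ is regular and $\|\zeta_k\|\le D$, then $x_{k+1}$ is well defined, $\|x_{k+1}-x_*\|\le14D$, and
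\begin{equation}\label{eq.drift}
 W_{k+1}-32D^2\le\Big(1-\frac1{8t_k}\Big)(W_k-32D^2)+\ip{\zeta_k}{h_k}+C_0\|\zeta_k\|^2,
\end{equation}
where $h_k:=2p_k-L_k^*q_k+4V_k$.
\end{lemma}

\begin{proof}
We drop the index $k$ and mark the index $k+1$ by a prime, except that $b=b_{k-1}$ and $b'=b_k$. The symbol $\Oc(\cdot)$ denotes a scalar or vector whose norm is at most an absolute constant, independent of $\eta$, times the argument.

\emph{The momentum.} By \eqref{eq.AP} and \eqref{eq.loss},
\[
 \alpha P\nabla f(x)=L^*\sqrt\alpha\,\Sigma^{1/2}\Phi(x)=L^*\phi+\Oc(\eta D/t^2).
\]
Let $e:=P(x_1-x_*)$, so that $\|e\|\le D$. By Lemma~\ref{lem.V} and $\|v\|\le D/t^2$, one has $PV=V+\Oc(\eta D)$ and $P(x-x_1)=V-e+\Oc(\eta D)$. Hence
\begin{equation}\label{eq.b}
 b'=b-L^*\phi+w,\quad\text{where}\quad tw=\zeta-\tfrac1t(4p+V-e)+\Oc(\eta D/t).
\end{equation}
In particular,
\begin{equation}\label{eq.tb}
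 tb'=p+\zeta+\Oc(\eta D)=\Oc(D).
\end{equation}

\emph{The new iterate.} The trial point $x+v+Pb'$ is within $\Oc(D/t)$ of $x$ and satisfies the linearized constraints. By Lemma~\ref{lem.geometry}(c), its normal step is $\Oc(\eta D/t^2)$. For small $\eta$, Lemma~\ref{lem.geometry}(d) therefore applies, all points visited are within $14D\le\min\{\varrho,1/\kappa\}$ of $x_*$, and
\[
 x'-x=Pb'+\Oc(D/t^2).
\]
Lemma~\ref{lem.geometry}(b) gives $\|L'-L\|=\Oc(\eta/t)$. With Taylor's theorem and Lemma~\ref{lem.V}, we obtain
\begin{equation}\label{eq.updates}
 \phi'=\phi+Lb'+\Oc\Big(\frac{\eta D}{t^2}\Big),\qquad
 \phi'-L'b'=\phi+\Oc\Big(\frac{\eta D}{t^2}\Big),\qquad
 V'=V+Pb'+\Oc\Big(\frac{\eta D}{t}\Big).
\end{equation}

We now write $W=t^2E+4tG+7\|V\|^2$, where
\[
 E:=\|b\|^2+\ip\phi{\phi-Lb}\quad\text{and}\quad G:=\ip bV,
\]
and we compute the change in each term. The notation $X\approx Y$ means that $X-Y=\Oc(\eta D^2/t+\|\zeta\|^2)$. Note that $D^2/t^2\approx0$ and $D\|\zeta\|/t\approx0$.

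\emph{The energy.} By \eqref{eq.updates},
\[
 E'=\|b'\|^2+\|\phi\|^2+\ip{L^*\phi}{b'}+\Oc(\eta D^2/t^3).
\]
Subtracting $E$ and using \eqref{eq.b} gives
\begin{equation}\label{eq.cancel}
 E'-E=\ip{b'-b+L^*\phi}{b+b'}+\Oc(\eta D^2/t^3)=\ip w{b+b'}+\Oc(\eta D^2/t^3).
\end{equation}
Here $t(b+b')=2p-L^*q+tw$ and $\|tw\|^2\approx0$. Also, \eqref{eq.tb} gives $(2t+1)E'\approx\frac2t(\|p\|^2+\|q\|^2)$. Therefore
\begin{equation}\label{eq.dE}
 (t+1)^2E'-t^2E\approx\ip\zeta{2p-L^*q}+\tfrac1t\big(2\|q\|^2-6\|p\|^2-2\ip{V-e}p\big).
\end{equation}

\emph{The cross term.} By Lemma~\ref{lem.V}, $LV=SA(V+v)=\phi+\Oc(\eta D/t^2)$. With \eqref{eq.b}, this gives
\[
 t\ip{b'-b}V=-\ip q{LV}+\ip{tw}V\approx\ip\zeta V-\tfrac1t\big(\|q\|^2+\ip{4p+V-e}V\big).
\]
By \eqref{eq.tb} and \eqref{eq.updates}, $t\ip{b'}{V'-V}\approx\frac1t\|Pp\|^2$ and $G'\approx\frac1t\ip pV$. The sum of these three quantities is
\begin{equation}\label{eq.dG}
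 (t+1)G'-tG\approx\ip\zeta V+\tfrac1t\big(\|Pp\|^2-\|q\|^2-\ip{3p+V-e}V\big).
\end{equation}

\emph{The distance term.} By \eqref{eq.tb}, \eqref{eq.updates}, and $PV=V+\Oc(\eta D)$,
\begin{equation}\label{eq.dV}
 \|V'\|^2-\|V\|^2\approx2\ip{PV}{b'}\approx\tfrac2t\ip pV .
\end{equation}

Add \eqref{eq.dE}, four times \eqref{eq.dG}, and seven times \eqref{eq.dV}. The coefficient of $\ip pV/t$ is $-2-12+14=0$, so
\[
 W'-W\approx\ip\zeta h+\tfrac1t\big(4\|Pp\|^2-6\|p\|^2-2\|q\|^2-4\|V\|^2+\ip e{2p+4V}\big).
\]
Since $\ip e{2p+4V}\le\|p\|^2+2\|V\|^2+3D^2$, the expression in parentheses is at most $3D^2-Z^2$. For small $\eta$, the error term $\Oc(\eta D^2/t)$ is at most $D^2/t$. Thus
\[
 W'\le W-\tfrac1t(Z^2-4D^2)+\ip\zeta h+C_0\|\zeta\|^2,
\]
and \eqref{eq.drift} follows from \eqref{eq.WZ}.
\end{proof}

Identity \eqref{eq.cancel} is where the projection of the gradients matters. The momentum changes by $-L^*\phi$ and the residual changes by $Lb'$. These two terms cancel in the energy even though $b$ need not be tangent at the current point.

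\begin{theorem}\label{thm.main}
There is an absolute constant $\eta\in(0,\frac1{100}]$ with the following property. Suppose that Assumption~\ref{ass.main} holds, that the sample is $\lambda$-good for some $\lambda\in(0,1]$, and that $T$ and $D$ satisfy \eqref{eq.D}. Given $K\in\N$ and $\delta\in(0,1)$, run Algorithm~\ref{alg.main} with $\varepsilon_k$ as in \eqref{eq.params} and
\[
 \alpha=\frac{\eta^2}\lambda\min\Big\{1,\frac{\delta B}{K\Nc(\lambda)}\Big\}.
\]
Then, with probability at least $1-\delta$ over the mini-batches, $f(x_k)\le85D^2/(\alpha k^2)$ for all $k\le K$. In particular,
\begin{equation}\label{eq.main}
 f(x_K)\le\frac{85}{\eta^2}\,\lambda D^2\Big(\frac1{K^2}+\frac{\Nc(\lambda)}{\delta BK}\Big).
\end{equation}
With exact gradients, $f(x_k)\le85\lambda D^2/(\eta^2k^2)$ for all $k\in\N$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem.start}, $\|\Phi(x_1)\|\le\|x_1-x_*\|\le D$. Thus $p_1=0$, $\|q_1\|\le D$, and $\|V_1\|\le(1+\eta/2)D$. Hence iteration $1$ is regular and $W_1\le32D^2$.

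Let $\mathcal F_k$ be the $\sigma$-algebra generated by the first $k-1$ mini-batches. Let $\tilde\zeta_k=\zeta_k$ if iterations $1,\dots,k$ are all regular, which is an event in $\mathcal F_k$. Otherwise let $\tilde\zeta_k=0$ and $h_k=0$. Then $\E[\tilde\zeta_k\,|\,\mathcal F_k]=0$ and $\|h_k\|\le84D$. At a regular iteration, \eqref{eq.AP} and \eqref{eq.Pi} give
\[
 \|P_k\nabla_xr(x_k,a)\|^2=\|P_kA_k^*\Pi\psi(a)\|^2\le2\lambda\Nc(\lambda).
\]
With \eqref{eq.loss} and the choice of $\alpha$, it follows that
\[
 \E[\|\tilde\zeta_k\|^2\,|\,\mathcal F_k]\le\frac{2\alpha\lambda\Nc(\lambda)}B(13D)^2\le\frac{338\,\eta^2\delta D^2}K .
\]
By Markov's inequality and Doob's maximal inequality, the bounds
\begin{equation}\label{eq.event}
 C_0\sum_{k<K}\|\tilde\zeta_k\|^2\le D^2\quad\text{and}\quad\max_{j<K}\Big|\sum_{k\le j}\ip{\tilde\zeta_k}{h_k}\Big|\le D^2
\end{equation}
both hold, except with probability at most $338(C_0+84^2)\eta^2\delta$. Fix $\eta$ so small that this is at most $\delta$ and Lemma~\ref{lem.step} applies.

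Suppose that \eqref{eq.event} holds and that iterations $1,\dots,k$ are regular, where $k<K$. Then Lemma~\ref{lem.step} applies to each of them. Let $j\le k$ be the last index with $W_j\le32D^2$. Applying \eqref{eq.drift} at $j,\dots,k$ yields
\[
 W_{k+1}-32D^2\le\sum_{i=j}^k\big(\ip{\zeta_i}{h_i}+C_0\|\zeta_i\|^2\big)\le3D^2 .
\]
By \eqref{eq.WZ}, $Z_{k+1}\le12D$. By Lemma~\ref{lem.V}, $\|x_{k+1}-x_*\|\le12D+\frac\kappa2(14D)^2\le13D$. So iteration $k+1$ is regular, and by induction all iterations up to $K$ are regular. The result follows from \eqref{eq.loss} and $t_k\ge k$. With exact gradients, $\zeta_k=0$ and the induction continues for all $k$.
\end{proof}

Condition \eqref{eq.D} can be met in two ways. First, suppose that the model is affine or mildly nonlinear, in the sense that
\begin{equation}\label{eq.mild}
 5R\le\eta\min\{\varrho,1/\kappa\}.
\end{equation}
Then \eqref{eq.D} holds for every $\lambda$ with $T=1$ and $D=5R$. Second, for an arbitrary nonlinearity, it holds once there are enough constraints.

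\begin{corollary}\label{cor.main}
Suppose that Assumption~\ref{ass.main} holds and that $\Nc(\lambda)\le C_\psi\lambda^{-1/\nu}$ for all $\lambda\in(0,1]$, where $\nu\ge1$. For every $\delta\in(0,\frac12)$, there exist $m_0$ and $T$ such that the following holds for all $m\ge m_0$, $K\in\N$, and $B\ge mK/\delta$. With $m$ independently sampled constraints and the parameters of Theorem~\ref{thm.main} for suitable $\lambda$ and $D$, with probability at least $1-2\delta$,
\[
 f(x_K)\le\frac{85}{\eta^2}\Big(\frac{10\,C_\psi\log(m/\delta)}m\Big)^{\nu}\frac{R^2}{K^2}.
\]
\end{corollary}

\begin{proof}
Let $\lambda=(10C_\psi\log(m/\delta)/m)^\nu$ and $D=\min\{R,\eta\varrho,\eta/\kappa\}$. For large $m$, one has $\lambda\le1$ and $\Nc(\lambda)\le m/(10\log(m/\delta))\le m/10$. Hence \eqref{eq.m} holds and $\alpha=\eta^2/\lambda$. Since $\omega(\lambda)\to0$, condition \eqref{eq.D} holds for a fixed large $T$ and all large $m$. Apply Lemma~\ref{lem.sample} and Theorem~\ref{thm.main}.
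\end{proof}

The hypothesis on $\Nc$ always holds with $\nu=1$ and $C_\psi=\sup_a\|\psi(a)\|^2$, and smoother kernels give larger $\nu$. Feasibility alone already gives $f(x_1)=\Oc(\lambda D^2)$. The content of Theorem~\ref{thm.main} is that the factor $\lambda$ then persists through every later iteration, because the constraints permit a step size of order $1/\lambda$. By \eqref{eq.main}, they also reduce the gradient noise. Even with $B=1$, the noise term carries the factor $\lambda\Nc(\lambda)$, which is of order $m^{1-\nu}$ up to logarithms.

\section{Lower Bounds}\label{sec.lower}

Every model in this section satisfies Assumption~\ref{ass.main} and \eqref{eq.mild}. For any $\lambda$-good sample, Algorithm~\ref{alg.main} with exact gradients therefore attains $f(x_K)=\Oc(\lambda R^2/K^2)$ on all of them simultaneously.

\subsection{Penalty and Augmented Lagrangian Methods}

For an affine model with derivative $A$ and a finite measure $\mu$ on the inputs, the weighted loss $\frac12\int r(x,a)^2\,d\mu(a)$ has gradient $A^*\Gamma\Phi(x)$, where $\Gamma=\int\psi\otimes\psi\,d\mu$. We call a method \emph{soft-constrained with preset coefficients} if on affine models it generates
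\begin{equation}\label{eq.soft}
 x_k=x_0+A^*\sum_{j=0}^{k-1}\Gamma_{kj}\Phi(x_j).
\end{equation}
The bounded operators $\Gamma_{kj}$ may depend on $\psi$, $R$, the horizon, the sample, and internal randomness, but not otherwise on $\Phi$. This class allows arbitrary schedules of step sizes, momentum, weight decay toward $x_0$, mini-batches, and penalty weights. It includes first-order augmented Lagrangian methods started from zero multipliers, since their multipliers are linear combinations of past values $c(x_j)$. The proof below is a polynomial argument in the style of \cite{AS}.

\begin{theorem}\label{thm.soft}
For every $\psi$, $R>0$, $K\in\N$, and method of the form \eqref{eq.soft}, there is an affine model satisfying Assumption~\ref{ass.main} with this value of $R$ for which
\[
 f(x_K)\ge\frac{R^2}{2(2K+1)^2}.
\]
If the operators $\Gamma_{kj}$ are random, then the same bound holds for $\E[f(x_K)]$.
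\end{theorem}

\begin{proof}
Let $e$ be a unit vector with $\Sigma e=e$. Take $\Xc=\Hc$ and $x_0=0$. For $\sigma\in(0,1]$, let $A=I-(1-\sigma)\,e\otimes e$ and $\Phi(x)=A(x-Re)$. Then
\[
 \Phi(x_k)=-\sigma Re+\big(I-(1-\sigma^2)\,e\otimes e\big)\sum_{j<k}\Gamma_{kj}\Phi(x_j).
\]
By induction, $\Phi(x_k)=-\sigma R\,h_k(\sigma^2)$, where $h_k$ is an $\Hc$-valued polynomial of degree at most $k$ with $\ip e{h_k(0)}=1$. Thus $\pi(\sigma):=\sigma\ip e{h_K(\sigma^2)}$ is an odd polynomial of degree at most $2K+1$ with $\pi'(0)=1$. Bernstein's inequality states that $|\pi'(0)|\le(2K+1)\max_{[-1,1]}|\pi|$. Hence $|\pi(\sigma)|\ge1/(2K+1)$ for some $\sigma\in(0,1]$, and the claim follows from
\[
 f(x_K)\ge\tfrac12\ip e{\Phi(x_K)}^2=\tfrac12R^2\pi(\sigma)^2 .
\]
In the random case, we may suppose that $\E[f(x_K)]$ is finite for every $\sigma$. The coefficients of $\pi$ are then integrable. Apply the same argument to $\E[\pi]$ and use Jensen's inequality.
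\end{proof}

\subsection{Arbitrary First-Order Methods}

Theorem~\ref{thm.soft} does not cover methods that adapt to the observed gradients, such as Adam, conjugate gradients, or L-BFGS. The next bound does. It embeds the classical chain construction \cite{NY,Nes} in the null space of the constraints.

\begin{theorem}\label{thm.optimal}
Fix $\psi$, $R>0$, $K\in\N$, and any $m\ge0$ inputs, and suppose that $\dim\Hc\ge m+K+1$. Consider a deterministic method that knows $\psi$ and the entire function $c$, and that evaluates $(f,\nabla f)$ at $K$ points. There is an affine model satisfying Assumption~\ref{ass.main} with this value of $R$ for which the output $\hat x$ satisfies
\[
 f(\hat x)\ge\frac{\lambda_{m+K+1}R^2}{16(K+1)^2}.
\]
\end{theorem}

\begin{proof}
Let $\theta=\lambda_{m+K+1}$. The span of the first $m+K+1$ eigenvectors of $\Sigma$ contains a subspace $\Hc_0$ of dimension $K+1$ on which $Q$ vanishes. Choose a linear bijection $U:\R^{K+1}\to\Hc_0$ with $U^*\Sigma U=\theta I$. Since $\ip h{\Sigma h}\ge\theta\|h\|^2$ on $\Hc_0$, one has $\|U\|\le1$. The subspace $\Hc_1:=(\Sigma\Hc_0)^\perp$ is a complement of $\Hc_0$.

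Let $\Xc=\R^{2K+2}\times\Hc_1$ and $x_0=0$. Given orthonormal vectors $e_1,\dots,e_{K+1}\in\R^{2K+2}$, and with $e_0:=0$, define
\[
 (Gu)_i=\tfrac12\ip u{e_i-e_{i-1}},\qquad u_*=\frac R{\sqrt{K+1}}\sum_{i=1}^{K+1}e_i,\qquad\Phi(u,w)=\frac{UG(u-u_*)+w}{\sqrt2}.
\]
The derivative of $\Phi$ is surjective with norm at most one, and the solution nearest to $x_0$ is $(u_*,0)$. The function $c$ depends only on $w$ and does not involve the $e_i$. Moreover,
\[
 f(u,w)=\tfrac\theta4\|G(u-u_*)\|^2+\tfrac14\ip w{\Sigma w}.
\]

Regard the output as query $K+1$. After query $k$ is made, choose $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to the $u$-components of the first $k$ queries. This is possible because $2k-1<2K+2$. At query $k$, only the first $k$ entries of $G(u-u_*)$ can be nonzero, and the answer depends only on $e_1,\dots,e_k$. The construction is therefore consistent.

At the output, $\ip u{e_{K+1}}=0$, so the $K+1$ entries of $G(u-u_*)$ sum to $-R/(2\sqrt{K+1})$. By the Cauchy--Schwarz inequality, $\|G(u-u_*)\|^2\ge R^2/(4(K+1)^2)$.
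\end{proof}

If $\lambda_j\asymp j^{-\nu}$, then Corollary~\ref{cor.main} is optimal for $K\le m$, up to the factor $\log^\nu m$. With $m=0$, the theorem shows that every deterministic first-order method applied to $f$ has worst-case loss of order at least $R^2K^{-\nu-2}$. This exceeds \eqref{eq.headline} when $K$ is small compared with $m/\log m$.

\subsection{Unprojected Momentum}

Consider the variant of Algorithm~\ref{alg.main} that projects only when it forms the step, so that its momentum is
\begin{equation}\label{eq.raw}
 b_k=\beta_kb_{k-1}-\alpha\nabla f(x_k)-\mu_k(x_k-x_1).
\end{equation}
With matching parameters, the two methods have the same iterates when the constraints are affine. When the constraints are curved, old normal components of the gradient leak into the current tangent space.

\begin{theorem}\label{thm.raw}
There are absolute constants $c_1,C_1>0$ with the following property. Let $\lambda\in(0,1]$, $\alpha\in(0,\frac1{2\lambda}]$, $\beta_k\in[\frac12,1]$, and $\mu_k\in[0,k^{-2}]$. There is a problem in $\R^2$ with one constraint and $R\le6/5$, satisfying Assumption~\ref{ass.main} and \eqref{eq.mild}, whose sample is $\lambda$-good and for which $f(x_1)=\lambda/8$, such that:
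\begin{enumerate}
\item[(a)] Algorithm~\ref{alg.main}, with exact gradients and the parameters of Theorem~\ref{thm.main} for $T=1$ and $D=5R$, has $f(x_k)\le C_1f(x_1)/k^2$ for all $k\in\N$;
\item[(b)] the variant \eqref{eq.raw} has $f(x_k)\ge f(x_1)/2$ for all $k\le c_1/\sqrt\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\sigma=\sqrt{\lambda/2}$. Take two equally likely inputs with $\psi(a_\pm)=(1,\pm\sigma)$, and impose the constraint at $a_-$. Then $\Sigma=\operatorname{diag}(1,\sigma^2)$ and $\|\Sigma^{1/2}\Pi\|^2\le2\sigma^2=\lambda$. With $x=(s,z)$ and $x_0=0$, let
\[
 \Phi(s,z)=\tfrac12\big(z+h(s)+\sigma(s-1),\ s-1\big).
\]
Here $h(0)=0$, $|h'|\le\frac14$, and $h'$ is $(\eta/12)$-Lipschitz. Assumption~\ref{ass.main} holds with $\gamma=\frac14$, $\kappa=\eta/6$, $\varrho=\infty$, and $\bar x(\tau)=(\tau,-h(\tau))$. Hence $R\le6/5$ and \eqref{eq.mild} holds. The feasible set is the curve $z=-h(s)$, so $x_1=0$. On this curve,
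\[
 f=\tfrac{\sigma^2}4(1-s)^2\quad\text{and}\quad-\nabla f=\tfrac\sigma4(1-s)\,\big(h'(s)+2\sigma,\ 1\big).
\]
Part (a) follows from Theorem~\ref{thm.main} for every such $h$.

For (b), we choose the slopes $\theta_k=h'(s_k)$ one at a time, and afterward we define $h$ so that every trial point is feasible. Let $N_k=\ip{b_k}{(1,-\theta_k)}$, let $Y_k$ be the second component of $b_k$, and let $F=\alpha\sigma^2/2\le\frac18$. The iteration then reads
\begin{align*}
 x_{k+1}&=x_k+\frac{N_k}{1+\theta_k^2}(1,-\theta_k),\qquad\qquad Y_k=\beta_kY_{k-1}+\frac F{2\sigma}(1-s_k)-\mu_kz_k,\\
 N_k&=\beta_k\big(N_{k-1}-(\theta_k-\theta_{k-1})Y_{k-1}\big)+F_k,\qquad F_k:=F(1-s_k)-\mu_k(s_k-\theta_kz_k).
\end{align*}
Set $\bar N=2688\sigma/\eta$ and $K=\lfloor1/(8\bar N)\rfloor$. If $K=0$, take $h=0$. Otherwise, for $k\le K$, we maintain
\begin{equation}\label{eq.inv}
 0\le\theta_k\le8\sigma k,\qquad\min\{\bar N,F/5\}\le N_k\le\min\{kF,2\sigma Y_k\},\qquad Y_k\ge\frac{3F}{8\sigma},
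\end{equation}
together with $N_k\le\bar N$ for $k\ge2$. Note that $8\sigma K\le\frac14$. The choice $\theta_1=0$ gives $N_1=F=2\sigma Y_1$, so \eqref{eq.inv} holds for $k=1$.

Suppose that these properties hold before step $k$, where $2\le k\le K$. Then
\[
 0\le s_k\le F+K\bar N\le\tfrac14,\qquad s_k\le\tfrac12k^2F,\qquad-\tfrac14s_k\le z_k\le0 .
\]
Consequently $F/5\le F_k\le F(1-s_k)$ for any $\theta_k\in[0,\frac14]$. If $\theta_k=\theta_{k-1}$ gives $N_k\le\bar N$, keep that slope. Otherwise, observe that $\theta_k=\theta_{k-1}+8\sigma$ would give $N_k\le F-3\sigma Y_{k-1}<0$. By continuity, a smaller increase gives $N_k=\bar N$, and we choose it. In both cases the recursions yield \eqref{eq.inv}.

If the slope was increased at step $k$, then $N_{k-1}+F>\bar N$. With \eqref{eq.inv}, this gives $N_{k-1}\ge\bar N/6$, and so $s_k-s_{k-1}\ge\bar N/7$. On each interval $[s_{k-1},s_k]$, with $\xi=(s-s_{k-1})/(s_k-s_{k-1})$, define
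\[
 h(s)=-z_{k-1}+(s_k-s_{k-1})\big(\theta_{k-1}\xi+(\theta_k-\theta_{k-1})(\xi^3-\xi^2)\big),
\]
and extend $h$ affinely outside $[0,s_K]$ with slopes $\theta_1$ and $\theta_K$. Then $h(s_k)=-z_k$, $h'(s_k)=\theta_k$, and $|h'|\le\frac14$. On each piece, $|h''|\le4\cdot8\sigma\cdot7/\bar N=\eta/12$. So $h$ is admissible, every trial point is feasible, and the method produces exactly these iterates. Finally, $s_k\le\frac14$ gives $f(x_k)\ge\frac9{16}f(x_1)$ for all $k\le K$.
\end{proof}

After $K\asymp\lambda^{-1/2}$ iterations, the unprojected variant still has loss of order $\lambda\asymp K^{-2}$. This is the order of the soft-constrained lower bound, so the whole factor $\lambda$ has been lost.

\section{Informed Learning Examples and Implementation Details}\label{sec.examples}

We now verify Assumption~\ref{ass.main} in two settings. In both, the normalizations $\lambda_1=1$ and $\|A\|\le1$ amount to multiplying the loss by a constant.

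The first setting is an overparameterized network on $N$ equally weighted training points. Let $\mathbf r(x)\in\R^N$ be the vector of residuals. Suppose that the tangent kernel matrix $\Theta=\mathbf r'(x_0)\mathbf r'(x_0)^*$ has smallest eigenvalue $\sigma_0^2>0$. Set $\Phi=\frac12\Theta^{-1/2}\mathbf r$, let $\psi$ range over the columns of $2\Theta^{1/2}$, and let $R_0=\|\Theta^{-1/2}\mathbf r(x_0)\|$. Suppose that $\mathbf r'$ is Lipschitz with constant $\eta\sigma_0/(24R_0)$ on the ball of radius $12R_0/\eta$ about $x_0$. Smallness of this constant is the standard property of wide networks with smooth activations \cite{LZB}.

On that ball, the singular values of $A$ lie in $[\frac14,\frac34]$. Hence Assumption~\ref{ass.main} and \eqref{eq.mild} hold with $R\le2R_0$, $\kappa=\eta/(12R_0)$, and $\varrho=10R_0/\eta$. The gain from the constraints is governed by the effective dimension of $\Theta$.

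The second setting is strongly nonlinear. Let $a$ be uniform on the $d$-dimensional torus. For $s>d/2$, let $\Hc$ be the Sobolev space $H^s$ with squared norm $\sum_{j\in\mathbb Z^d}(1+|j|^2)^s|\hat h_j|^2$, and let $\psi(a)$ represent evaluation at $a$. The eigenvectors of $\Sigma$ are Fourier modes, and
\[
 \lambda_j\asymp j^{-2s/d}\quad\text{and}\quad\Nc(\lambda)=\sum_j\frac{\lambda_j}{\lambda_j+\lambda}\asymp\lambda^{-d/(2s)} .
\]
Given any $g\in H^s$, consider the equation
\[
 \mathcal G(U):=-\Delta U+U+U^3-g=0 .
\]
Let the model be $U=p_\theta+w$. Here $p_\theta$ is any finite network with infinitely differentiable activations and smooth periodic input features, and $w\in H^{s+2}$ is an additive kernel branch. The parameters are $x=(\theta,w)$, and $\Phi(x)=\mathcal G(p_\theta+w)$.

The derivative $\mathcal G'(U)=-\Delta+1+3U^2$ is injective and is a compact perturbation of an isomorphism $H^{s+2}\to H^s$, so it is itself an isomorphism. By monotonicity, the maximum principle, and elliptic regularity, $\mathcal G$ is bijective, and hence a diffeomorphism. Thus $A(x)$ is surjective, with $\|A(x)^\dagger\|\le\|\mathcal G'(U)^{-1}\|$. Along the Newton path, $U=\mathcal G^{-1}((1-\tau)\Phi(x_0))$ lies on a compact curve. The path therefore has bounded speed and exists on all of $[0,1]$. Smoothness and compactness then provide $\gamma$, $\ell$, and $\varrho$.

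So Corollary~\ref{cor.main} applies for every $g$ and \emph{every} initialization, and it gives
\[
 f(x_K)=\Oc\big((\log m/m)^{2s/d}K^{-2}\big).
\]
The weights of the network are free to move, and the tangent kernel may change by a large factor during training.

The Sobolev setting also shows that Theorem~\ref{thm.soft} is not merely a matter of tuning. Take $\Phi(x)=x-x_*$, $x_0=0$, and any nonzero finite weighting measure $\mu$, with Hessian $H=\int\psi\otimes\psi\,d\mu$. A momentum method tuned with full knowledge of $H$ has error $x_K-x_*=-\pi(H)x_*$, where $\deg\pi\le K$ and $\pi(0)=1$. Suppose that it is stable, in the sense that $|\pi|\le M$ on $[0,\|H\|]$. Markov's polynomial inequality gives $\pi(u)\ge1-2MK^2u/\|H\|$ on that interval. The unit eigenvectors $e_j$ of $\Sigma$ satisfy $e_1\equiv1$ and $|e_j|^2\le2\lambda_j$, so $\ip{e_j}{He_j}\le2\lambda_j\|H\|$. Now take $x_*=Re_j$, where $\lambda_j$ is the largest eigenvalue not exceeding $1/(8MK^2)$. Then $\ip{e_j}{\pi(H)e_j}\ge\frac12$, and so $f(x_K)\ge\lambda_jR^2/8\asymp R^2/(MK^2)$.

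Finally, consider the cost of Algorithm~\ref{alg.main} when $\Xc=\R^n$ and $m\le n$. The $T$ initial steps use only the constraints. In the main loop, each trial point has a normal step of size $\Oc(D/t_k^2)$. By Lemma~\ref{lem.geometry}(d), each restoration therefore takes $\Oc(\log\log(4/\lambda))$ steps, uniformly in $k$. Each of these requires $m$ sample gradients and $\Oc(m^2n)$ further operations. If $m^2\log\log(4/\lambda)=\Oc(B)$, then an iteration costs a constant multiple of an unconstrained iteration with the same batch size.

The analysis also has a practical consequence for step sizes. In \cite{WPZC}, all methods were run with the same learning rates, and the reported gains were for the Adam variant. In Theorem~\ref{thm.main}, the lasting gain of the heavy-ball variant comes from increasing its step size with $m$.

\section{Conclusion}\label{sec.conclusion}

For a class of nonlinear least-squares problems, a fixed set of randomly sampled hard constraints multiplies the accelerated loss bound by a factor that decays with the spectrum of the kernel. Penalty and augmented Lagrangian methods with preset coefficients cannot obtain this factor, and momentum built from unprojected gradients can lose it. These results give a theoretical basis for the methodology proposed in \cite{WPZC}. It remains open whether projected Adam obtains the same factor without knowledge of $\lambda$, and how the bound changes for models that can fit the residuals only approximately.

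\end{document}
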